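\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lstd}{\mathcal L_{\mathrm{std}}}
\newcommand{\Laug}{\mathcal L_{\mathrm{aug}}}
\newcommand{\Cs}{C_{\mathrm{stab}}}
\newcommand{\U}{\mathcal U}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$ \emph{#1}}
\DeclareMathOperator{\dist}{dist}
\title[How many integral constraints for a Burgers shock?]
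{How many integral constraints make the physics-informed loss for a
stationary Burgers shock uniformly stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
For the stationary Burgers equation with viscosity $\eps$, Lee proved that a
penalty on the mass reduces the stability constant of the physics-informed loss
from exponential size to $O(\eps^{-1})$. We determine how far other constraints
can reduce it as $\eps\to0$, for solutions with one nondegenerate layer. We
consider quadratic penalties with exactly known targets, normalized so that they
do not exceed the standard loss plus the squared $L^2$ error. If the same
constraints must serve every position of the layer, the best constant for the
unforced equation is of order $\eps^{-1}$ with one constraint, $\log^2(1/\eps)$
with two, and $1$ with three. Thus three constraints are needed, although the
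standard loss misses only one parameter. The lower bounds allow arbitrary
nonlinear functionals. The upper bounds use weighted integrals, and those for
one and three constraints also hold with sources bounded in $L^2$. For odd data,
which include Lee's problem, the single constraint $\int|x|^{-1/2}v\dd x=0$
already gives a uniform estimate, whereas the best constant with $m$ orthonormal
weights is of order $1+m^{-1}\log(1/\eps)$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A physics-informed neural network (PINN) is trained by making the residuals of a
differential equation and of its boundary conditions small \cite{Raissi}. A
stability estimate turns a small loss into a small error \cite{MM,DM}, and the
constant in this estimate tells us how small the loss has to be.

Lee \cite{Lee} used such estimates to explain the benefit of integral
constraints. In three of the four equations studied there, the constraint gives a
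bound for the squared error that is linear in the loss and uniform in the
parameter. The exception is the Burgers problem
\begin{equation}\label{eq:lee}
 -\eps u''+uu'=0\quad\text{in }I:=(-1,1),\qquad u(-1)=1,\quad u(1)=-1.
\end{equation}
For approximations with the exact boundary values, the standard loss has a
stability constant of order $\eps e^{2/\eps}$, because it hardly detects a shift
of the transition layer. After adding $|\int_Iv\dd x|^2$ to the loss, Lee obtains
\begin{equation}\label{eq:leebound}
 \norm{v-u}_{L^2(I)}^2\le C\min\bigl\{\eps^{-1}\Laug(v),\,\Laug(v)^{1/2}\bigr\}.
\end{equation}
The first bound is linear but not uniform, and the second is uniform but not
linear.

In this work, we ask whether a better choice of constraints can give both
properties. A normalization is needed, since the effect of a penalty can be
increased simply by giving it a large weight. We require the penalty to be at
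most the standard loss plus the squared error. An accurate approximation with a
small residual then has a small augmented loss, so that it makes sense to compare
the two losses at similar levels. All four constraints in \cite{Lee} have this
property up to constant factors. We also distinguish constraints designed for one
position of the layer from constraints that serve all positions. The distinction
matters because an exponentially small change of the boundary data moves the
layer by a distance of order one \cite{KK,RW}.

Step functions show what to expect. Let $S_s(x):=\operatorname{sgn}(s-x)$, and
let $\phi=\Phi':I\to\R^m$ be a vector of $m$ weights. Then
\[
 \norm{S_s-S_t}_{L^2(I)}^2=4|s-t|,\qquad
 \Bigl|\int_I\phi\,(S_s-S_t)\dd x\Bigr|^2=4|\Phi(s)-\Phi(t)|^2 .
\]
The penalty is comparable to the squared error precisely when
\begin{equation}\label{eq:helix}
 |\Phi(s)-\Phi(t)|\asymp|s-t|^{1/2}.
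\end{equation}
If the true position is known to be $t=0$, the scalar weight $|x|^{-1/2}$ has
this property. If \eqref{eq:helix} is required for all $s$ and $t$, then $\Phi$
is a quasi-helix, that is, a bi-Lipschitz image of the interval with the metric
$|s-t|^{1/2}$. It is classical that such curves exist in $\R^3$ and not in
$\R^2$. See Kahane \cite{Kahane} and Assouad \cite{Assouad}, the earlier work
\cite{BS} on plane arcs, and the recent treatment of sequences in
\cite{Kapovich}.

To pass from this picture to the Burgers equation, we have to control every
approximation, and not only the shifted layers. The weights obtained from a
quasi-helix have size $\eps^{-1/2}$, so the maximum-norm estimates of \cite{Lee}
do not suffice. We prove that the part of the error which is not a shift is small
in total variation. For large residuals, we use a bound on the variation of
$v|v|$ and an inequality for integrals against rough weights.

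Our main contributions are the following. They hold for small $\eps$, for
solutions in the class \eqref{eq:class}, and with exactly known targets.
\begin{itemize}
\item When one set of $m$ normalized constraints must serve all unforced
solutions, the best stability constant is of order
\[
 \eps^{-1}\quad(m=1),\qquad \log^2(1/\eps)\quad(m=2),\qquad 1\quad(m\ge3).
\]
The lower bounds hold for arbitrary nonlinear functionals, and the approximations
used to prove them are networks with one $\tanh$ neuron. For $m=1$, neither term
in \eqref{eq:leebound} can be improved. The results for $m=1$ and $m\ge3$ also
hold with source terms (Theorems~\ref{thm:one}, \ref{thm:two}
and~\ref{thm:three}).
\item For odd data, and in particular for \eqref{eq:lee}, one normalized
constraint with target zero improves \eqref{eq:leebound} to
$\norm{v-u}_{L^2(I)}^2\le C\Laug(v)$. If the weights have to be orthonormal in
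$L^2(I)$, a uniform linear estimate needs a number of constraints of order
$\log(1/\eps)$, and this number suffices (Theorem~\ref{thm:odd}).
\end{itemize}

The closest earlier result is \eqref{eq:leebound}. From its proof we take the
splitting of the error into a shift and a remainder, the comparison with $\tanh$
profiles, and the amplitude bound. The Lipschitz and inverse Lipschitz constants
of a measurement map on a nonlinear family are central to the recovery theory of
Cohen, Dolbeault, Mula and Somacal \cite{CDMS}. The curve $s\mapsto S_s$ and the
recovery of step functions from few measurements are studied in \cite{ESY}.
De Oliveira \cite{Oliveira} examines a different cause of misplaced Burgers
shocks in PINNs, namely the sampling of the residual. We use finite-scale forms
of the geometric facts above as tools and claim no priority for them. They are
proved in Appendix~\ref{app} to keep the paper self-contained.

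\section{Preliminaries}\label{sec:prelim}

\subsection{The problem and the losses}
We consider
\begin{equation}\label{eq:problem}
 -\eps u''+uu'=f\quad\text{in }I,\qquad u(-1)=\alpha,\quad u(1)=\beta.
\end{equation}
We write $\norm\cdot_p$ for the norm of $L^p(I)$, and $\norm z_\BV$ for the sum
of $\norm z_\infty$ and the total variation of $z$ on $I$. For $v\in H^2(I)$, let
\[
 q_v:=v^2-2\eps v',\qquad\text{so that}\qquad q_v'=2(-\eps v''+vv').
\]
Thus $q_v/2$ is the total flux. We fix $R\ge2$ and let $\U$ be the set of all
$u\in H^2(I)$ that solve \eqref{eq:problem} for some data $(f,\alpha,\beta)$ and
satisfy
\begin{equation}\label{eq:class}
 \alpha\ge R^{-1},\qquad \beta\le-R^{-1},\qquad \norm f_2\le R,\qquad
 R^{-2}\le q_u\le R^2\quad\text{on }I .
\end{equation}
These are solutions with one layer whose strength is bounded above and below. Let
$\U^0\subset\U$ be the subset with $f=0$.

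Throughout, $c$ and $C$ denote positive constants that depend only on $R$, and
$X\asymp Y$ means $cY\le X\le CY$. \emph{All statements are for
$0<\eps\le\eps_0$, where $\eps_0\le1/4$ depends only on $R$.}

For $u\in\U$ with data $(f,\alpha,\beta)$ and for $v\in H^2(I)$, the standard
loss is
\[
 \Lstd(v):=\norm{-\eps v''+vv'-f}_2^2+|v(-1)-\alpha|^2+|v(1)-\beta|^2 .
\]
For \eqref{eq:lee} and exact boundary values, this is the loss of
\cite[Section~3.3]{Lee}. A \emph{system of $m$ constraints} is any map
$F:H^2(I)\to\R^m$, which may depend on $\eps$. Its augmented loss is
\[
 \Laug(v):=\Lstd(v)+|F(v)-F(u)|^2 .
\]
We regard the target $F(u)$ as given. The main example is $F(v)=\int_I\phi v\dd x$
with a vector of weights $\phi:I\to\R^m$.

\subsection{Stability constants}
Let $\mathcal V\subset\U$. We call $F$ \emph{normalized on $\mathcal V$} if
\begin{equation}\label{eq:normalized}
 |F(v)-F(u)|^2\le\Lstd(v)+\norm{v-u}_2^2
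 \qquad(u\in\mathcal V,\ v\in H^2(I)).
\end{equation}
We study estimates of the form
\begin{equation}\label{eq:stab}
 \norm{v-u}_2^2\le\Cs\,\Laug(v)\qquad(u\in\mathcal V,\ v\in H^2(I)).
\end{equation}
Let $C_m(\mathcal V)$ be the infimum of $\Cs$ over all systems of $m$ constraints
normalized on $\mathcal V$. The map $F$ is the same for all $u\in\mathcal V$, and
only its target changes. If $\Cs$ is bounded, then \eqref{eq:normalized} and
\eqref{eq:stab} say that $\Laug(v)$ is uniformly equivalent to
$\Lstd(v)+\norm{v-u}_2^2$. The $m$ numbers $F(u)$ are then as effective in the
loss as the whole function $u$.

\subsection{Layer profiles}
Let $\mathcal Q$ be the set of $q\in H^1(I)$ with $(2R)^{-2}\le q\le(2R)^2$ and
$\norm{q'}_2\le4R$. For $q\in\mathcal Q$ and $s\in I$, let $V_{s,q}$ solve
\begin{equation}\label{eq:riccati}
 2\eps V'=V^2-q,\qquad V(s)=0.
\end{equation}
For a constant $q=a^2$, the solution is
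$T_{s,a}(x):=-a\tanh\frac{a(x-s)}{2\eps}$. The comparison principle for scalar
ordinary differential equations gives, for $0<a_1\le a_2$,
\begin{equation}\label{eq:compare}
 \begin{gathered}
 a_1^2\le q\le a_2^2\ \text{ between $s$ and $x$}\\
 \Longrightarrow\quad V_{s,q}(x)\text{ lies between }T_{s,a_1}(x)\text{ and }T_{s,a_2}(x).
 \end{gathered}
\end{equation}
Hence $V_{s,q}$ exists on $\bar I$, vanishes only at $s$, and is bounded by $2R$.
Every $u\in\U$ has a zero $t\in I$, so $u=V_{t,q_u}$ and $|u|\le R$.

\begin{lemma}[Dependence on the flux and on the position]\label{lem:profile}
For $q,\tilde q\in\mathcal Q$ and $s\in I$,
\begin{equation}\label{eq:fluxdep}
 \norm{V_{s,q}}_\BV\le C,\qquad
 \norm{V_{s,\tilde q}-V_{s,q}}_\BV\le C\norm{\tilde q-q}_\BV .
\end{equation}
For $t<s$ in $I$, let $g:=V_{s,q}-V_{t,q}$, $d:=s-t$ and $\mu:=\min\{1,d/\eps\}$.
Then, for $x\in I$,
\begin{equation}\label{eq:gpoint}
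 0<g(x)\le C\mu\,e^{-\dist(x,[t,s])/(2R\eps)},\qquad
 g(x)\ge c\mu\ \text{ if }\dist(x,[t,s])\le\eps,
\end{equation}
and
\begin{equation}\label{eq:gnorm}
 \norm g_1\asymp d,\qquad \norm g_2^2\asymp\mu d=\min\{d,d^2/\eps\},\qquad
 \norm g_\BV\le C\mu .
\end{equation}
\end{lemma}
\begin{proof}
\step{On the estimates \eqref{eq:fluxdep}.}
Write $V:=V_{s,q}$, $\tilde V:=V_{s,\tilde q}$ and $a:=1/(2R)$. For $y$ between
$s$ and $x$, the comparison \eqref{eq:compare} gives
\begin{equation}\label{eq:decay}
 \exp\Bigl(\frac1\eps\int_y^xV\Bigr)
 \le\frac{\cosh^2(a(y-s)/(2\eps))}{\cosh^2(a(x-s)/(2\eps))}
 \le4e^{-|x-y|/(2R\eps)} .
\end{equation}
The same bound holds for $\tilde V$ and for $(V+\tilde V)/2$. If $b$ is one of
these three functions and $\eps p'=bp+\psi$, then variation of constants from the
point $s$ yields
\begin{equation}\label{eq:linear}
 \norm p_\infty\le C\bigl(|p(s)|+\norm\psi_\infty\bigr),\qquad
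 \norm p_1\le C\bigl(\eps|p(s)|+\norm\psi_1\bigr).
\end{equation}
The function $p=V'$ satisfies $\eps p'=Vp-q'/2$ and $\eps p(s)=-q(s)/2$, so
$\norm{V'}_1\le C$. The difference $w:=\tilde V-V$ vanishes at $s$ and satisfies
\[
 \eps w'=\tfrac12(V+\tilde V)w-\tfrac12(\tilde q-q),\qquad
 \eps w''=\tilde Vw'+V'w-\tfrac12(\tilde q-q)' .
\]
The first equation and \eqref{eq:linear} give
$\norm w_\infty+\eps|w'(s)|\le C\norm{\tilde q-q}_\infty$. The second equation
and \eqref{eq:linear} then give $\norm{w'}_1\le C\norm{\tilde q-q}_\BV$.

\step{On the estimates for $g$.}
Differentiating \eqref{eq:riccati} with respect to the initial point, we obtain
\[
 g=\int_t^sk_\sigma\dd\sigma,\qquad
 k_\sigma(x):=\frac{q(\sigma)}{2\eps}
 \exp\Bigl(\frac1\eps\int_\sigma^xV_{\sigma,q}\Bigr).
\]
By \eqref{eq:decay} and $|V_{\sigma,q}|\le2R$,
\[
 \frac c\eps e^{-2R|x-\sigma|/\eps}\le k_\sigma(x)
 \le\frac C\eps e^{-|x-\sigma|/(2R\eps)},\qquad
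 |k_\sigma'|\le\frac{2R}\eps k_\sigma .
\]
Integration in $\sigma$ gives the first part of \eqref{eq:gpoint}. If
$\dist(x,[t,s])\le\eps$, then $[t,s]$ contains an interval of length $\mu\eps$
within distance $2\eps$ of $x$, which gives the second part. The set of these
$x\in I$ has measure at least $\max\{d,\eps\}=d/\mu$. Thus \eqref{eq:gpoint}
implies the first two statements in \eqref{eq:gnorm}. Finally, $\norm g_\BV\le C$
by \eqref{eq:fluxdep}, and $\norm g_\BV\le Cd/\eps$ because
$\norm{k_\sigma}_\BV\le C/\eps$.
\end{proof}

The solution of \eqref{eq:lee} is $T_{0,A}$, where $A\in(1,2)$ solves
$A\tanh(A/(2\eps))=1$. All our lower bounds use only its translates
\[
 u_s:=T_{s,A}\in\U^0,\qquad |s|\le\tfrac12 .
\]
Since $\tanh y\ge1-2e^{-2y}$, we have $A-4e^{-1/(2\eps)}\le|u_s(\pm1)|\le A$. If
$u=u_t$ is the solution and $v=u_s$ is the approximation, it follows from this
and \eqref{eq:gnorm} that
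\begin{equation}\label{eq:translates}
 \Lstd(u_s)\le32e^{-1/\eps},\qquad
 \norm{u_s-u_t}_2^2\asymp\min\bigl\{|s-t|,\ |s-t|^2/\eps\bigr\}.
\end{equation}
Moreover, $\norm{u_s-u_t}_2^2\le32$. Every $F$ normalized on $\U^0$ therefore
satisfies
\begin{equation}\label{eq:bounded}
 |F(u_s)-F(u_t)|\le6\qquad(|s|,|t|\le\tfrac12).
\end{equation}
The lower bounds for one and two constraints use the normalization only through
\eqref{eq:bounded}, that is, through the bounded range of the targets.

\section{Error estimates with one, two and three constraints}\label{sec:main}
We first show that a weighted integral constraint needs to be tested only on
shifts of the layer. We then treat one, two and three constraints in turn, and
finally a layer whose position is known.

\subsection{Reduction to shifts of the layer}

\begin{lemma}[Structure of an approximation]\label{lem:structure}
Let $u\in\U$, $v\in H^2(I)$ and $\rho:=\Lstd(v)^{1/2}$. Then
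\begin{equation}\label{eq:large}
 \norm v_\infty^2+\norm{vv'}_1\le C(1+\rho^2).
\end{equation}
Moreover, there is $\rho_0\in(0,1]$, depending only on $R$, such that
$\rho\le\rho_0$ implies
\begin{equation}\label{eq:small}
 v=V_{s,q_u}+w\quad\text{for some }s\in I,\qquad\norm w_\BV\le C\rho .
\end{equation}
\end{lemma}
\begin{proof}
\step{On the decomposition \eqref{eq:small}.}
Assume $\rho\le1$. Let $\eta:=v-u$ and
\[
 p:=q_v-q_u=(2u+\eta)\eta-2\eps\eta'.
\]
Then $\norm{p'}_2\le2\rho$ and $|\eta(\pm1)|\le\rho$. Suppose that
$p>(2R+3)\rho$ on $\bar I$. At every point where $|\eta|\le\rho$, we then have
$\eta'<-\rho/\eps\le-\rho$. Hence $\eta$ can cross the levels $\pm\rho$ only
downwards, and its boundary values force $|\eta|\le\rho$ on all of $\bar I$. But
then $\eta(1)-\eta(-1)<-2\rho$, a contradiction. In the same way, $p<-(2R+3)\rho$
cannot hold on all of $\bar I$. Thus $|p|\le(2R+3)\rho$ at some point, and
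\begin{equation}\label{eq:pin}
 \norm{q_v-q_u}_\BV\le C\rho .
\end{equation}
For small $\rho_0$, it follows that $q_v\in\mathcal Q$ and $v(-1)>0>v(1)$. So $v$
has a zero $s\in I$, and $v=V_{s,q_v}$. Now \eqref{eq:small} follows from
\eqref{eq:fluxdep} and \eqref{eq:pin}.

\step{On the estimate \eqref{eq:large}.}
Let $N:=\norm{q_v'}_1\le C(1+\rho)$ and $B:=\max|v(\pm1)|\le R+\rho$. Suppose
that $\norm v_\infty>B$, and let $x_*\in I$ be a maximum point of $|v|$, so that
$q_v(x_*)=\norm v_\infty^2$. If $v(x_*)>0$, let $y$ be the last point before
$x_*$ where $v=B$. Otherwise, let $y$ be the first point after $x_*$ where
$v=-B$. In both cases $v'(y)\ge0$, so $q_v(y)\le B^2$. Therefore
$\norm v_\infty^2\le B^2+N$ always holds.

Next, let $(x_1,x_2)$ be a component of $\{v'>0\}$ with both endpoints in $I$.
Then $q_v(x_i)=v(x_i)^2$. If $v$ has no zero in this component, then
\[
 2\int_{x_1}^{x_2}|v|v'\dd x=|q_v(x_2)-q_v(x_1)|\le\int_{x_1}^{x_2}|q_v'|\dd x .
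\]
If $v$ has a zero $x_0$ there, then $q_v(x_0)\le0$, and
\[
 2\int_{x_1}^{x_2}|v|v'\dd x=q_v(x_1)+q_v(x_2)\le\int_{x_1}^{x_2}|q_v'|\dd x .
\]
At most two components reach $\partial I$, and on each of them $v|v|$ increases
by at most $2\norm v_\infty^2$. The positive variation of $v|v|$ is thus at most
$N+4\norm v_\infty^2$. Its negative variation exceeds the positive one by at most
$2\norm v_\infty^2$. This proves \eqref{eq:large}.
\end{proof}

For $\rho=0$, the estimate \eqref{eq:pin} gives $q_v=q_u$, and hence $v=u$
because $v(-1)=u(-1)$. So each $u\in\U$ is the only $H^2$ solution for its data.

The weights that we use may be large, but they satisfy
\begin{equation}\label{eq:holder}
 \phi\in L^1(I;\R^m),\qquad
 \Bigl|\int_J\phi\dd x\Bigr|\le H|J|^{1/2}\quad\text{for every interval }J\subset I
\end{equation}
with a moderate constant $H>0$.

\begin{lemma}[Integrals against rough weights]\label{lem:rough}
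Assume \eqref{eq:holder}. If $z$ is piecewise $C^1$ on $\bar I$, possibly with
finitely many jumps, then
\begin{equation}\label{eq:rough1}
 \Bigl|\int_I\phi z\dd x\Bigr|^2\le CH^2\norm z_1\norm z_\BV .
\end{equation}
If $z\in C^1(\bar I)$, then also
\begin{equation}\label{eq:rough2}
 \Bigl|\int_I\phi z\dd x\Bigr|^2\le CH^2\bigl(\norm z_\infty^2+\norm{zz'}_1\bigr).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat the positive part $z_+$. For $\lambda>0$, let
$\mathcal J_\lambda$ be the set of components of $\{z>\lambda\}$, and let
$N(\lambda)$ be their number. This number vanishes for
$\lambda>\norm z_\infty$. It exceeds by at most one the number of points where
$z$ equals $\lambda$ or jumps across $\lambda$. The coarea formula therefore
gives
\[
 \int_0^\infty N\dd\lambda\le\norm z_\BV,\qquad
 \int_0^\infty\lambda N\dd\lambda\le\tfrac12\norm z_\infty^2+\norm{zz'}_1,
\]
the latter for $z\in C^1(\bar I)$. By \eqref{eq:holder},
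\begin{equation}\label{eq:layercake}
 \Bigl|\int_I\phi z_+\dd x\Bigr|
 \le H\int_0^\infty\sum_{J\in\mathcal J_\lambda}|J|^{1/2}\dd\lambda .
\end{equation}
Since $\int_0^\infty\sum_J|J|\dd\lambda=\norm{z_+}_1$, the Cauchy--Schwarz
inequality gives \eqref{eq:rough1}.

For \eqref{eq:rough2}, let $z_J:=\sup_Jz$. If $\lambda'>\lambda$, every
$J\in\mathcal J_\lambda$ with $z_J>\lambda'$ contains a member of
$\mathcal J_{\lambda'}$. Hence
$\sum_Jz_J\le\lambda N(\lambda)+\int_\lambda^\infty N$, and
\[
 \int_0^\infty\sum_Jz_J\dd\lambda\le2\int_0^\infty\lambda N\dd\lambda,\qquad
 \int_0^\infty\sum_J\frac{|J|}{z_J}\dd\lambda
 \le\int_0^\infty\!\!\int_{\{z>\lambda\}}\frac{\dd x}{z(x)}\dd\lambda\le2 .
\]
We write $|J|^{1/2}=z_J^{1/2}(|J|/z_J)^{1/2}$ in \eqref{eq:layercake} and apply
the Cauchy--Schwarz inequality again.
\end{proof}

\begin{proposition}[Reduction]\label{prop:reduction}
Assume \eqref{eq:holder}. There is $c_*>0$, depending only on $R$, such that
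\begin{equation}\label{eq:Fphi}
 F(v):=\frac{c_*}H\int_I\phi v\dd x
\end{equation}
is normalized on $\U$. Suppose that $u\in\U$ and $\theta>0$ satisfy
\begin{equation}\label{eq:test}
 \Bigl|\int_I\phi g\dd x\Bigr|\ge\theta H\norm g_2
 \qquad\text{for all }g=V_{s,q_u}-u,\ s\in I .
\end{equation}
Then $\norm{v-u}_2^2\le C(1+\theta^{-2})\Laug(v)$ for every $v\in H^2(I)$.
\end{proposition}
\begin{proof}
Let $\rho:=\Lstd(v)^{1/2}$ and $G(z):=H^{-1}\int_I\phi z\dd x$. Suppose first that
$\rho>\rho_0$. We apply \eqref{eq:large} and \eqref{eq:rough2} to $v$ and to $u$,
and obtain
\[
 \norm{v-u}_2^2+|G(v-u)|^2\le C(1+\rho^2)\le C\rho^2 .
\]
Both assertions follow in this case. If $\rho\le\rho_0$, then \eqref{eq:small}
gives $v-u=g+w$ with $g=V_{s,q_u}-u$. By \eqref{eq:rough1} and \eqref{eq:gnorm},
\[
 |G(g)|\le C\norm g_2,\qquad |G(w)|+\norm w_2\le C\rho .
\]
Hence $|G(v-u)|\le C(\norm{v-u}_2+\rho)$, which proves the normalization for
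small $c_*$. Under \eqref{eq:test}, we also have
\[
 \norm{v-u}_2\le\theta^{-1}|G(g)|+C\rho
 \le\theta^{-1}|G(v-u)|+C(1+\theta^{-1})\rho.\qedhere
\]
\end{proof}

\subsection{One constraint}
The following theorem shows that the mass is an optimal single constraint when
the position of the layer is not known.

\begin{theorem}[One constraint]\label{thm:one}
We have $C_1(\U^0)\asymp C_1(\U)\asymp\eps^{-1}$, and a constant multiple of
$\int_Iv\dd x$ attains this order. In fact, let $F:H^2(I)\to\R$ be any map
satisfying \eqref{eq:bounded}, and let $e^{-1/(2\eps)}\le\ell\le1$. Then there
are $s,t\in[-\frac12,\frac12]$ such that $u=u_t$ and $v=u_s$ satisfy
\begin{equation}\label{eq:onelower}
 \Laug(v)\le\ell,\qquad \norm{v-u}_2^2\ge c\min\{\eps^{-1}\ell,\ \ell^{1/2}\}.
\end{equation}
\end{theorem}
\begin{proof}
\step{On the lower bound.}
Let $n:=\lceil6\sqrt{2/\ell}\,\rceil\le10/\sqrt\ell$, and take $n+1$ points with
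spacing $1/n$ in $[-\frac12,\frac12]$. By \eqref{eq:bounded}, two distinct ones
satisfy $|F(u_s)-F(u_t)|^2\le36/n^2\le\ell/2$. We have
$32e^{-1/\eps}\le\ell/2$ for small $\eps_0$, and $|s-t|\ge\sqrt\ell/10$. So
\eqref{eq:translates} gives \eqref{eq:onelower}. The choice $\ell=\eps^2$ yields
$C_1(\U^0)\ge c/\eps$.

\step{On the upper bound.}
The weight $\phi=1$ satisfies \eqref{eq:holder} with $H=\sqrt2$. Each $g$ in
\eqref{eq:test} has one sign, and $\norm g_1\ge c\sqrt\eps\norm g_2$ by
\eqref{eq:gnorm}. Proposition~\ref{prop:reduction} with $\theta=c\sqrt\eps$ gives
$C_1(\U^0)\le C_1(\U)\le C/\eps$.
\end{proof}

\begin{remark}[Moments and balance laws]\label{rem:smooth}
Adding finitely many fixed smooth constraints does not help, even for the single
problem \eqref{eq:lee}. Let $F(v)=\int_I\Psi(x,v(x))\dd x$, where
$\Psi:I\times\R\to\R^m$ is $L$-Lipschitz in its second variable on $[-2,2]$. For
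the shift $s=\eps$, the estimates \eqref{eq:gnorm} give
$|F(u_s)-F(u_0)|\le CL\eps$ and $\norm{u_s-u_0}_2^2\ge c\eps$. Hence
$\Cs\ge c/((1+L^2)\eps)$ for every $m$. The weights below are therefore
necessarily unbounded as $\eps\to0$.
\end{remark}

\subsection{Two constraints}
A \emph{unit path} is a continuous curve $\Gamma$ that is affine with speed one
between consecutive integers. We use unit paths that satisfy
\begin{equation}\label{eq:separated}
 |\Gamma(x)-\Gamma(y)|\ge c_0\min\bigl\{|x-y|,\ |x-y|^{1/2}\bigr\}
\end{equation}
with an absolute constant $c_0>0$. Given such a path on an interval containing
$[0,2/h]$, we define the piecewise constant weights
\begin{equation}\label{eq:weights}
 \phi(x):=h^{-1/2}\,\Gamma'\Bigl(\frac{x+1}h\Bigr),\qquad h:=M\eps .
\end{equation}
The number $M$ will be large and will depend only on $R$. Until it is fixed, the
constants $c$ and $C$ do not depend on $M$.

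\begin{lemma}[Weights obtained from a path]\label{lem:path}
Let $u\in\U$, let $t<s$ be any points of $I$, and put $g:=V_{s,q_u}-V_{t,q_u}$
and $d:=s-t$. If $M$ is large enough, depending only on $R$, then
\begin{equation}\label{eq:short}
 \Bigl|\int_I\phi g\dd x\Bigr|\ge cM^{-1/2}\norm g_2\qquad\text{when }d\le h/2 .
\end{equation}
When $d>h/2$, there is a piecewise $C^1$ function $z$ such that
\begin{equation}\label{eq:long}
 \begin{gathered}
 \Bigl|\int_I\phi g\dd x\Bigr|\ge c\sqrt d-\Bigl|\int_I\phi z\dd x\Bigr|,\\
 \norm z_\BV\le C,\qquad\norm z_1\le C\bigl(\eps+\norm f_2\,d^{3/2}\bigr).
 \end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
\step{On short shifts.}
Let $d\le h/2$ and $J:=I\cap(t-h/4,s+h/4)$. On $J$, the function $h^{1/2}\phi$
takes at most two values, which are consecutive velocities of $\Gamma$. Every
convex combination of them has norm at least $c_0$, by \eqref{eq:separated} with
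$|x-y|=1$. By \eqref{eq:gpoint} and \eqref{eq:gnorm}, we have
$\int_{I\setminus J}g\le Ce^{-M/(8R)}\norm g_1$. Since $g>0$, it follows for
large $M$ that
\[
 \Bigl|\int_I\phi g\dd x\Bigr|
 \ge h^{-1/2}\Bigl(c_0\int_Jg\dd x-\int_{I\setminus J}g\dd x\Bigr)
 \ge\tfrac12c_0h^{-1/2}\norm g_1 .
\]
Together with $\norm g_1\ge c\sqrt\eps\norm g_2$, this proves \eqref{eq:short}.

\step{On long shifts.}
Let $d>h/2$. Let $a_1$ and $a_2$ be the minimum and maximum of $\sqrt{q_u}$ on
$[t,s]$, and set $z:=g-2a_1\mathbf 1_{(t,s)}$. By \eqref{eq:separated},
$|\int_t^s\phi\dd x|\ge c_0\sqrt{d/2}$, which gives the first inequality in
\eqref{eq:long}. The second follows from \eqref{eq:gnorm}. Outside $(t,s)$, the
integral of $|z|$ is at most $C\eps$ by \eqref{eq:gpoint}. Inside, we use
\eqref{eq:compare} and $\int_{-\infty}^s|T_{s,a}-a|\dd x=2\eps\log2$ to obtain
\[
 \int_t^s\bigl(|V_{s,q_u}-a_1|+|V_{t,q_u}+a_1|\bigr)\dd x\le C\eps+2d(a_2-a_1).
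\]
Since $q_u'=2f$ and $a_1\ge1/R$, we have $a_2-a_1\le C\norm f_2\sqrt d$. This
proves the last inequality in \eqref{eq:long}.
\end{proof}

\begin{theorem}[Two constraints]\label{thm:two}
We have $C_2(\U^0)\asymp\log^2(1/\eps)$. Two integral constraints with piecewise
constant weights attain this order. The lower bound $\Cs\ge c\log^2(1/\eps)$
holds for every map $F:H^2(I)\to\R^2$ that satisfies \eqref{eq:bounded}, even if
\eqref{eq:stab} is required only for the pairs $u=u_t$, $v=u_s$.
\end{theorem}
\begin{proof}
\step{On the lower bound.}
We may assume $\Cs\le1/\eps$. Let $n:=\lfloor1/\eps\rfloor$ and
$y_i:=F(u_{i\eps-1/2})$ for $0\le i\le n$. By \eqref{eq:stab} and
\eqref{eq:translates},
\[
 c\eps|i-j|\le\Cs\bigl(32e^{-1/\eps}+|y_i-y_j|^2\bigr).
\]
For $i\ne j$ and small $\eps_0$, the exponential term can be absorbed on the
left. Thus $|y_i-y_j|^2\ge c\eps|i-j|/\Cs$. We rescale the points $y_i$ and apply
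Lemma~\ref{lem:points}. With \eqref{eq:bounded}, this gives
$36\ge c\eps n\log^2n/\Cs$, as required.

\step{On the upper bound.}
We use \eqref{eq:weights} with the plane path of Lemma~\ref{lem:plane} and
$K:=\lceil\log_2(2/\eps)\rceil$. Then \eqref{eq:holder} holds with
$H=C\log(1/\eps)$. Let $u\in\U^0$. Since $f=0$, the function $z$ in
\eqref{eq:long} satisfies
\[
 \Bigl|\int_I\phi z\dd x\Bigr|\le Ch^{-1/2}\eps=CM^{-1}\sqrt h\le CM^{-1}\sqrt d .
\]
We fix $M$ large. As $\norm g_2\le C\sqrt d$, Lemma~\ref{lem:path} now gives
$|\int_I\phi g\dd x|\ge c\norm g_2$ for all $t<s$. Hence \eqref{eq:test} holds
with $\theta=c/H$, and Proposition~\ref{prop:reduction} completes the proof.
\end{proof}

\begin{remark}[Exact boundary values]\label{rem:hard}
For linear $F$, the lower bounds in Theorems~\ref{thm:one} and~\ref{thm:two}
remain true if \eqref{eq:normalized} and \eqref{eq:stab} are required only for
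approximations with exact boundary values, as in \cite{Lee}. Let $Pz$ be the
affine function that agrees with $z$ at $\pm1$. For $u=u_t$, we use
$v:=u_s+p$ with $p:=P(u_t-u_s)$. Then $\norm p_{C^1}\le Ce^{-1/(2\eps)}$, and the
residual $(u_sp)'+pp'$ has squared norm at most $C\eps^{-1}e^{-1/\eps}$.
Moreover,
\[
 F(v)-F(u_t)=F(u_s-Pu_s)-F(u_t-Pu_t).
\]
Both proofs therefore apply with $F(u_s-Pu_s)$ in place of $F(u_s)$.
\end{remark}

\subsection{Three constraints}
In three dimensions, the logarithm disappears. A source term causes a new
difficulty, since the height of the jump now varies as the layer moves. We use a
path that is a quasi-helix on short scales, where this variation is small, and
nearly straight on long scales, where it acts like the mass constraint.

\begin{theorem}[Uniform estimate with three integral constraints]\label{thm:three}
There are three piecewise constant weights, depending only on $\eps$ and $R$,
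whose integral constraints are normalized on $\U$ and satisfy
\begin{equation}\label{eq:three}
 \Laug(v)\asymp\Lstd(v)+\norm{v-u}_2^2\qquad(u\in\U,\ v\in H^2(I)).
\end{equation}
Moreover, $C_m(\U^0)\asymp C_m(\U)\asymp1$ for all $m\ge3$.
\end{theorem}
\begin{proof}
\step{On the choice of the weights.}
Let $b:=400$ and $\eps_0\le M^{-2}$, so that $1/h\ge M$. We choose the integer
$K\ge0$ for which
\[
 \kappa:=b^{-K}h^{-1/2}\qquad\text{satisfies}\qquad M\le\kappa^2<b^2M .
\]
We use \eqref{eq:weights} with the path of Lemma~\ref{lem:space}. By
\eqref{eq:spaceupper}, we have $\phi=\kappa\mathbf e+\phi_0$, where $\mathbf e$
is a unit vector and $\phi_0$ satisfies \eqref{eq:holder} with an absolute
constant. In particular, $\phi$ satisfies \eqref{eq:holder} with $H=C\sqrt M$.

\step{On the estimate \eqref{eq:test}.}
Let $u\in\U$, and let $g$ and $d$ be as in Lemma~\ref{lem:path}. Shifts with
$d\le h/2$ are covered by \eqref{eq:short}. For any $d$, the positivity of $g$,
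the estimates \eqref{eq:gnorm}, and \eqref{eq:rough1} for $\phi_0$ give
\[
 \Bigl|\int_I\phi g\dd x\Bigr|
 \ge\kappa\norm g_1-C\bigl(\norm g_1\norm g_\BV\bigr)^{1/2}
 \ge c\kappa d-C\sqrt d .
\]
Hence there is $C_*$, independent of $M$, such that
$|\int_I\phi g\dd x|\ge\sqrt d$ whenever $\kappa^2d\ge C_*$.

It remains to consider $h/2<d<C_*/\kappa^2$. Here $\eps\le2d/M$ and $d\le C_*/M$,
so the function $z$ in \eqref{eq:long} satisfies $\norm z_1\le CM^{-1/2}d$. Using
\eqref{eq:rough1} for $\phi_0$ and $\kappa\sqrt d\le C_*^{1/2}$, we obtain
\[
 \Bigl|\int_I\phi z\dd x\Bigr|\le\kappa\norm z_1+C\norm z_1^{1/2}
 \le CM^{-1/4}\sqrt d .
\]
For large $M$, the estimate \eqref{eq:long} gives
$|\int_I\phi g\dd x|\ge c\sqrt d$ in this range too.

We now fix $M$. Then $H\le C$, and $|\int_I\phi g\dd x|\ge c\norm g_2$ in all
three ranges. So \eqref{eq:test} holds with $\theta=c$ for every $u\in\U$.
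Proposition~\ref{prop:reduction} shows that the system \eqref{eq:Fphi} satisfies
\eqref{eq:normalized} and \eqref{eq:stab} with $\Cs\le C$. This is
\eqref{eq:three}. For $m>3$, we add zero weights.

\step{On the lower bound for $C_m$.}
For $u=u_0$ and $v=u_{1/2}$, the estimates \eqref{eq:normalized} and
\eqref{eq:translates} give $\Laug(v)\le2\norm{v-u}_2^2$. Thus
$C_m(\U)\ge C_m(\U^0)\ge1/2$.
\end{proof}

Since $C_2(\U)\ge C_2(\U^0)\to\infty$, three is the least number of normalized
constraints that gives a uniform linear estimate, both on $\U^0$ and on $\U$.

\subsection{A layer of known position}
Suppose that $u\in\U$ has odd data, meaning that $f$ is odd and $\beta=-\alpha$.
Then $-u(-x)$ solves the same problem, so $u$ is odd by uniqueness. Its layer is
at the origin, and $\int_I\phi u\dd x=0$ for every even weight $\phi$. These
targets follow from the data alone, as does the mass constraint in
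\eqref{eq:leebound}.

\begin{theorem}[Odd data]\label{thm:odd}
\leavevmode
\begin{enumerate}
\item For every odd $u\in\U$ and every $v\in H^2(I)$,
\begin{equation}\label{eq:singular}
 \Lstd(v)+\Bigl|\int_I\frac{v(x)}{\sqrt{|x|}}\dd x\Bigr|^2
 \asymp\Lstd(v)+\norm{v-u}_2^2 .
\end{equation}
\item Let $m\ge1$ and $F(v)=(\int_I\phi_jv\dd x)_{j=1}^m$, where
$\phi_1,\dots,\phi_m$ are orthonormal in $L^2(I)$. If \eqref{eq:stab} holds for
the solution of \eqref{eq:lee}, then
\begin{equation}\label{eq:orth}
 \Cs\ge c\Bigl(1+\frac{\log(1/\eps)}m\Bigr).
\end{equation}
Conversely, there are even orthonormal weights for which \eqref{eq:stab} holds
for all odd $u\in\U$ with $\Cs\le C(1+m^{-1}\log(1/\eps))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u\in\U$ be odd and $g:=V_{s,q_u}-u$. By symmetry, we may take $s>0$. Put
$\sigma:=\max\{s,\eps\}$ and $\mu:=s/\sigma$. By Lemma~\ref{lem:profile},
\begin{equation}\label{eq:oddg}
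 g>0\ \text{ on }I,\qquad g\ge c\mu\ \text{ on }(0,\sigma),\qquad
 \norm g_2\asymp\mu\sqrt\sigma .
\end{equation}

\step{On the estimate \eqref{eq:singular}.}
The weight $|x|^{-1/2}$ satisfies \eqref{eq:holder} with $H=2\sqrt2$. By
\eqref{eq:oddg}, $\int_I|x|^{-1/2}g\dd x\ge c\mu\sqrt\sigma\ge c\norm g_2$. Both
inequalities in \eqref{eq:singular} now follow from
Proposition~\ref{prop:reduction}.

\step{On the lower bound \eqref{eq:orth}.}
By Bessel's inequality, $F$ is normalized, so $\Cs\ge1/2$ as in the preceding
proof. Let $\gamma(s):=F(T_{s,A})$ for $s\in\R$. Each $\gamma_j'$ is the
convolution of $\phi_j$ with a kernel of $L^1(\R)$ norm $2A\le4$. The
inequalities of Hardy and Young give
\[
 \int_0^\infty\frac{|\gamma(s)-\gamma(0)|^2}{s^2}\dd s
 \le4\int_0^\infty|\gamma'|^2\dd s\le64m .
\]
For $\eps\le s\le1/2$, the estimates \eqref{eq:stab} and \eqref{eq:translates}
give
\[
 cs\le\Cs\bigl(32e^{-1/\eps}+|\gamma(s)-\gamma(0)|^2\bigr).
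\]
Dividing by $s^2$ and integrating, we obtain
$c\log\frac1{2\eps}\le\Cs(1+64m)$ for small $\eps_0$.

\step{On the construction of orthonormal weights.}
Let $\Lambda:=\log(1+1/\eps)$, and first assume $m\le\Lambda$. We set
\[
 \begin{gathered}
 E_j:=\Bigl\{x\in I:\ j-1\le\frac m\Lambda\log\Bigl(1+\frac{|x|}\eps\Bigr)<j\Bigr\},\\
 \phi_j:=\Bigl(\frac m{2\Lambda}\Bigr)^{1/2}(\eps+|x|)^{-1/2}\,\mathbf 1_{E_j}.
 \end{gathered}
\]
These weights are even and orthonormal, and they satisfy \eqref{eq:holder} with
$H=2\sqrt{m/\Lambda}$. On $(\sigma/2,\sigma)$, the function $\log(1+x/\eps)$
varies by less than $1\le\Lambda/m$, so this interval meets at most two of the
sets $E_j$. For one of them, \eqref{eq:oddg} gives
$\int_I\phi_jg\dd x\ge cH\mu\sqrt\sigma\ge cH\norm g_2$. By
Proposition~\ref{prop:reduction},
\[
 \norm{v-u}_2^2\le C\Bigl(\Lstd(v)
 +\frac\Lambda m\sum_{j=1}^m\Bigl|\int_I\phi_jv\dd x\Bigr|^2\Bigr).
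\]
If $m>\Lambda$, we use this construction with $\lfloor\Lambda\rfloor$ weights and
add further even orthonormal weights, which can only increase the loss.
\end{proof}

The two parts are consistent because $|x|^{-1/2}$ just fails to lie in $L^2(I)$.
Its penalty is not bounded by the squared error alone, but it is bounded by the
squared error together with the standard loss.

\section{Conclusion}
The standard loss for a stationary Burgers layer misses only the position of the
layer. Nevertheless, one normalized constraint cannot restore uniform linear
control for all positions, since the shifted layers form a curve in $L^2$ that is
two-dimensional on scales above the layer width. For the unforced equation, one
constraint loses a factor $\eps^{-1}$, two lose a factor $\log^2(1/\eps)$, and
three lose only a constant. When symmetry fixes the position, a single singular
weight is enough.

These results concern exact integrals and quadratic penalties. We make no claim
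about training or quadrature, and the constants have not been optimized. For data
that are not odd, the targets in Theorems~\ref{thm:one}, \ref{thm:two}
and~\ref{thm:three} are assumed to be supplied, for example by measurements. We
do not derive them from the data without solving the equation. Finally, the upper
bound for two constraints is proved only for $f=0$, and the exact order of
$C_2(\U)$ is left open.

\appendix
\section{Point sets and paths}\label{app}
All constants in this appendix are absolute. The first lemma is a quantitative
form of the nonexistence of plane quasi-helices. Its proof uses the link between
such curves and functions that are nonconstant on their critical sets, which goes
back to Whitney \cite{Whitney}.

\begin{lemma}\label{lem:points}
Let $n\ge2$, and let $y_0,\dots,y_n\in\R^2$ satisfy $|y_i-y_j|^2\ge|i-j|$. Then
$\max_{i,j}|y_i-y_j|^2\ge cn\log^2n$.
\end{lemma}
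\begin{proof}
For $y\in\R^2$, let
\[
 D(y):=\min_i|y-y_i|,\qquad p(y):=\min_i\bigl(i+2|y-y_i|^2\bigr).
\]
The function $p$ is locally Lipschitz, and $p(y_j)=j$. Suppose that $j$ attains
the first minimum and $i$ the second, and put $r:=|y-y_i|$. Then
\[
 2r^2\le2D^2+|i-j|\le2D^2+(D+r)^2,
\]
so $r\le3D$. Hence $|\nabla p|\le12D$ almost everywhere. For integers $k\ge0$,
define
\[
 W(\tau,k):=\{|p-\tau|\le4^k,\ D\le2^k\},\qquad
 a_k:=4^{-k}\inf_{0\le\tau\le n}|W(\tau,k)| .
\]
On the disc of radius $1/4$ about $y_j$, we have $|p-j|\le3/8$. Thus
$a_0\ge\pi/16$.

Let $\chi(r):=\min\{1,(2-|r|)_+\}$ and
$\zeta:=\chi(4^{-k}(p-\tau))\chi(2^{-k}D)$. This function equals one on
$W(\tau,k)$ and vanishes outside
$S:=\{|p-\tau|\le2\cdot4^k,\ D\le2^{k+1}\}$. Its second factor varies only where
$D\ge2^k$, so $|\nabla\zeta|\le13\cdot4^{-k}D$. The Sobolev inequality
$\norm\zeta_{L^2(\R^2)}\le\norm{\nabla\zeta}_{L^1(\R^2)}$ gives
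\begin{equation}\label{eq:sobolev}
 2^k\sqrt{a_k}\le13\cdot4^{-k}\int_SD\dd y\qquad(0\le\tau\le n).
\end{equation}
Let $k<K$, $4^K\le n$ and $\tau_0\in[0,n]$. We integrate \eqref{eq:sobolev} over
the $\tau\in[0,n]$ with $|\tau-\tau_0|\le4^K/2$, which form a set of measure at
least $4^K/2$. For these $\tau$, we have $S\subset W(\tau_0,K)$. A given $y$
belongs to $S$ for a set of $\tau$ of measure at most $4^{k+1}$. Therefore
\[
 \tfrac12\,4^K\sqrt{a_k}
 \le52\int_{W(\tau_0,K)}2^{-k}D\,\mathbf 1_{\{D\le2^{k+1}\}}\dd y .
\]
The sum of these integrands over $k$ is at most $4$, so
$a_K\ge\frac1{416}\sum_{k<K}\sqrt{a_k}$. By induction,
$\sqrt{a_K}\ge(K+1)/1664$ whenever $4^K\le n$.

Take the largest such $K$. The diameter $\Delta$ of the points is at least
$\sqrt n\ge2^K$, so $W(0,K)$ lies in a disc of radius $2\Delta$. Hence
$4\pi\Delta^2\ge4^Ka_K\ge cn\log^2n$.
\end{proof}

The next path comes from the triangle construction of Ces\`aro and Knopp
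\cite{Knopp}, with angles that depend on the level.

\begin{lemma}\label{lem:plane}
For every integer $K\ge0$, there is a unit path $\Gamma:[0,2^K]\to\R^2$ that
satisfies \eqref{eq:separated} and $|\Gamma(x)-\Gamma(y)|\le C(K+1)|x-y|^{1/2}$.
\end{lemma}
\begin{proof}
Let $\delta_j:=1/(j+2)$, $\omega_j:=\pi/4-\delta_j$, $l_0:=1$ and
$l_j:=2l_{j-1}\cos\omega_j$. Then
\[
 l_j^2=2^j\prod_{i=1}^j(1+\sin2\delta_i)\asymp2^j\delta_j^{-2}.
\]
A triangle of level $j$ is isosceles with base $l_j$ and base angles $\omega_j$.
For $j\ge1$, its two children are the triangles of level $j-1$ erected on its
legs, on the inner side. The altitude to the base cuts the parent into two
halves. Each child lies in its own half, because
$\omega_{j-1}<\omega_j<\pi/2-\omega_j$. Starting from one triangle of level $K$,
we let $\Gamma$ run through the bases of its descendants of level $0$ in order.
The arc over a dyadic interval of length $2^j$ joins the ends of the base of a
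triangle of level $j$ and stays in that triangle, whose diameter is $l_j$. An
interval of length at most $2^j$ is covered by two such dyadic intervals, which
gives the upper bound.

For \eqref{eq:separated}, let $x<y$ not lie on the same edge. Take the smallest
closed dyadic interval containing both. Let $2^k$ be its length and $\tau$ its
midpoint. Then $P:=\Gamma(\tau)$ is the apex of the corresponding triangle, and
the altitude through $P$ separates $\Gamma(x)$ from $\Gamma(y)$. By symmetry, we
may assume $\tau-x\ge(y-x)/2$. It suffices to estimate the distance from
$\Gamma(x)$ to the line of this altitude.

For $j<k$, let $\Delta_j$ be the triangle over $[\tau-2^j,\tau]$. Seen from its
vertex $P$, it occupies the angles $[\nu_j,\nu_j+\omega_j]\subset[0,\pi/2]$,
measured from the altitude. We have $\nu_{k-1}=\delta_k+\delta_{k-1}$. The base of
$\Delta_{j-1}$ is the leg of $\Delta_j$ at $P$. So the base of $\Delta_j$ is the
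far side of its sector when $k-1-j$ is even, and the near side otherwise. For
even $k-1-j$, and as long as the indices are nonnegative, it follows that
\[
 \nu_{j-1}=\nu_j,\qquad
 \nu_{j-2}=\nu_j+\delta_{j-2}-\delta_{j-1}
 \ge\nu_j+\tfrac12(\delta_{j-2}-\delta_j),
\]
by the convexity of $(\delta_j)$. Hence $\nu_j\ge\delta_j/2$ for these $j$, and
$\nu_j\ge\delta_j/3$ for all $j<k$.

Let $j\ge0$ be minimal with $\tau-x\le2^j$. If $j=0$, the distance in question is
at least $(\tau-x)\sin\nu_0\ge c(y-x)$. If $j\ge1$, then $\Gamma(x)$ lies in the
half of $\Delta_j$ away from $P$. The distance is then at least
$\frac12l_j\sin\nu_j\ge c2^{j/2}\ge c(y-x)^{1/2}$.
\end{proof}

The last path is a lattice curve of von Koch type, in the manner of
\cite{Assouad,Kahane}, repeated periodically along a line.

\begin{lemma}\label{lem:space}
Let $b:=400$ and $\mathbf e:=(1,0,0)$. For every integer $K\ge0$, there is a unit
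path $\Gamma:\R\to\R^3$ that satisfies \eqref{eq:separated} and
\begin{equation}\label{eq:spaceupper}
 |\Gamma(x)-\Gamma(y)-b^{-K}(x-y)\mathbf e|\le C|x-y|^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The \emph{cell} of a segment of length $l$ is the solid double cone around it
whose radius is $\frac12\min\{\xi,l-\xi\}$ at distance $\xi$ from one end. It has
diameter $l$ and lies within $l/4$ of the segment. The cells of two distinct
edges of $l\Z^3$ with a common vertex meet only at that vertex. The cells of two
disjoint edges are at distance at least $l/2$.

We first construct a self-avoiding path in $\Z^3$ from $0$ to $b\mathbf e$ with
$b^2$ steps. Let $S$ consist of the first $798$ steps of the path that starts at
the origin and runs back and forth through the rows of $\{0,\dots,28\}^2$. We walk
along the first axis. For each $i=100,102,\dots,298$, we replace the step from
$i\mathbf e$ to $(i+1)\mathbf e$ by a detour: follow $S$ in the plane $x_1=i$,
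step to the plane $x_1=i+1$, and follow $S$ backwards. The number of steps is
$400+100\cdot2\cdot798=b^2$. The cells of the edges on the axis lie in the cell of
$[0,b\mathbf e]$. So do those of the other edges, since they lie in
$99\le x_1\le300$ and within distance $40$ of the axis.

At level $K$, we take the first axis, divided into edges of length $b^K$. To pass
from level $j$ to level $j-1$, we replace each edge by a copy of the path above,
scaled by $b^{j-1}$ and placed in $b^{j-1}\Z^3$. We make the same choices on every
edge of level $K$. The cells are nested, so the path of every level is
self-avoiding. Let $\Gamma$ be the path of level $0$, with $\Gamma(0)=0$. Its arc
over $[ib^{2j},(i+1)b^{2j}]$ lies in the cell of the $i$th edge of level $j$.

Put $r:=|x-y|$. If $r\le b^{2j}$ with $j\le K$, then
$|\Gamma(x)-\Gamma(y)|\le\min\{r,2b^j\}$. This proves \eqref{eq:spaceupper} for
$r\le b^{2K}$. For larger $r$, it follows because $\Gamma(x)-b^{-K}x\mathbf e$ has
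period $b^{2K}$.

If $r<2$, then $|\Gamma(x)-\Gamma(y)|\ge r/2$, since $\Gamma$ is a self-avoiding
lattice path. Otherwise, let $j\le K$ be maximal with $2b^{2j}\le r$. The indices
$\lfloor x/b^{2j}\rfloor$ and $\lfloor y/b^{2j}\rfloor$ differ by some $n\ge2$, so
the corresponding edges of level $j$ are disjoint. For $j<K$, this gives
$|\Gamma(x)-\Gamma(y)|\ge b^j/2\ge c\sqrt r$. For $j=K$, the first coordinates
differ by at least $(n-1)b^K\ge\sqrt r/3$, because $r<(n+1)b^{2K}$. This proves
\eqref{eq:separated}.
\end{proof}

\end{document}
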